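# The Cost of Private Trade Splitting in Constant Function Market Makers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constant function market makers (CFMMs) disclose the size of a trade through the price change that it causes. Chitra, Angeris, and Evans proposed hiding trades by cutting them into pieces and executing the pieces in random order. This paper asks how many pieces such a scheme needs. We consider $n$ integer trades in $[L,U]$ that are split independently and filled exactly, with at most $w$ units of wash trading per trader. We require the whole price path to be $(\epsilon,\delta)$-differentially private given the total. For $K=U/(L+w)\ge4$, $\epsilon\le1$, and $\delta\le1/K$, we prove that some trade needs $\Omega(\min\{U,\,Kd+\log U/\log n\})$ pieces in expectation. The explicit factor $d$ has order $1+\log(1/\delta)/\log n$ at $\epsilon=0$ and $1+\sqrt{\log(1/\delta)/n}$ at $\epsilon=1$. A new mechanism attains this bound up to a constant factor whenever $\epsilon\le\delta$, or $\delta\ge U^{-O(1)}$, or $K\ge\log^2U$.

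## 1 Introduction

A constant function market maker (CFMM) quotes a price that is determined by its reserves. Encrypting the orders therefore does little for privacy, since the prices before and after a trade reveal its size [AEC21]. One remedy is to add noise, whose cost is studied in [GR23, Nak26]. Another is to merge the orders into a batch, so that only their total is visible.

Chitra, Angeris, and Evans [CAE21] suggested going in the opposite direction. Their *Uniform Random Execution* (URE) perturbs the trades, cuts the large ones into pieces with Dirichlet weights, and permutes the result. They give evidence from learning theory that little improvement is possible, but no lower bound on the amount of splitting.

Splitting has two costs. Each piece is a transaction that must be paid for. A trader may also disguise a purchase by selling and buying back, but this *wash volume* incurs fees and requires inventory. This raises two questions:

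- How many pieces are needed for the price path to reveal little more than a batch would?
- How far can wash volume reduce that number?

We answer both for mechanisms that split each trade independently and fill it exactly. Trades are integers in $[L,U]$, and each trader may trade at most $w$ units in the opposite direction. Let $m^\star$ be the smallest achievable expected number of pieces for the worst trade size, subject to $(\epsilon,\delta)$-differential privacy of the price path given the total (§3.1). With natural logarithms, define

$$
V=L+w,\quad K=\frac UV,\quad \sigma=\log\frac1\delta,\quad \tau=\log\Big(1+\frac1{\epsilon+\delta}\Big),\quad d=1+\frac{\tau}{\log\big(1+\sqrt{n\tau/\sigma}\,\big)} .
$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. If $n\ge2$, $V\ge1$, $K\ge4$, $0\le\epsilon\le1$, and $0<\delta\le1/K$, then*

$$
c\min\Big\{U,\;Kd+\frac{\log U}{\log n}\Big\}\;\le\; m^\star\;\le\; C\min\Big\{U,\;Kd+\frac{\log U}{\log n}+G\Big\},
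$$

*where $G=\min\{\sigma/\log n,\;d\log^2U\}$. The upper bound on the number of pieces holds with probability one.*

The term $G$ is absorbed by the others if $\epsilon\le\delta$, or $\delta\ge U^{-O(1)}$, or $K\ge\log^2U$. Under the hypotheses of the theorem, this gives the first two rows below. The third follows by letting $\delta\to0$.

| Privacy | Order of $m^\star$ |
|---|---|
| $\epsilon=0$ | $\min\{U,\;K(1+\sigma/\log n)+\log U/\log n\}$ |
| $\epsilon=1$, with $\delta\ge U^{-O(1)}$ or $K\ge\log^2U$ | $\min\{U,\;K(1+\sqrt{\sigma/n})+\log U/\log n\}$ |
| $\epsilon\le1$, $\delta=0$ | $U$ |

One might expect that it suffices to cut large trades down to the size of the smallest one, which takes about $K$ pieces. The theorem shows that the pieces must be smaller by a further factor of order $d$, until they reach the smallest tradable unit. Wash volume helps only by raising the effective minimum from $L$ to $L+w$. For pure differential privacy, trading one unit at a time is optimal up to a constant.

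The closest earlier work concerns summation from anonymous messages. The *split-and-mix* protocol of [IKOS06] cuts each input into random shares modulo $q$, and $O(1+(\sigma+\log q)/\log n)$ shares suffice at $\epsilon=0$ [BBGN20, GMPV20]. Every protocol with this guarantee needs $\Omega(1+\sigma/\log(\sigma n)+\log q/\log n)$ messages [GMPV20]. Modular shares wrap around, which trades cannot do for free. Theorem 1 shows that a limit on volume *multiplies* the security term by $K$. It also makes $\log n$ the correct denominator for arbitrarily large $\sigma$. The protocol of [GKM+21] works over the integers using zero-sum messages, but it does not cap a user's volume. Splitting of positive amounts has also been proposed for CoinJoin transactions [MNF17]. We know of no earlier differential privacy lower bound for splitting under a volume cap.

Our lower bound starts from moment generating functions, which Ghazi et al. [GGK+20] used to prove lower bounds for pure privacy in the shuffle model. We count the large blocks contained in a trader's pieces. Privacy forces the generating functions of this count, for equally spaced trade sizes, to be nearly a geometric progression. The volume cap forces them to be linearly dependent. An inequality from rational approximation [New64] then shows that the ratio of the progression is close to one, so large blocks carry little of the additional volume. Our mechanism combines split-and-mix with a randomized rounding rule of range $O(d)$. We have not optimized the constants, and they are large.

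## 2 Preliminaries

### 2.1 Constant function market makers

We consider a two-asset CFMM with public initial reserves. A trade is an integer number of units of the first asset, positive for a purchase and negative for a sale. We assume that the reserves are large enough for all trades below to be accepted.

**Curvature.** We assume that, from any state, the marginal price after a trade is strictly increasing in the size of the trade. This holds for constant product markets, for example. The sequence of marginal prices and the sequence of executed trades then determine each other. No quantitative bound on curvature is needed.

### 2.2 Differential Privacy

When orders are filled exactly, the price path reveals their total. We therefore compare inputs with equal totals.

**Definition 1.** *Two vectors are* neighbors *if they have the same sum and differ in at most two coordinates. A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$*-private *if, for all neighbors $\mathbf\Delta,\mathbf\Delta'$ in its domain and all events $E$,*

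$$
\mathbf{Prob}[\mathcal A(\mathbf\Delta')\in E]\le e^\epsilon\,\mathbf{Prob}[\mathcal A(\mathbf\Delta)\in E]+\delta .
$$

The inequality extends to expectations of $[0,1]$-valued functions. It is preserved by post-processing, and the parameters add under independent composition [DR14]. We also use the following result.

**Theorem 2** ([BBGN20]; [IKOS06] for bounded $n$)**.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, $0<\theta\le1/2$, and $k\ge C_0(1+\log(q/\theta)/\log n)$. Suppose each of $n$ users draws $k$ uniform elements of $\mathbf Z_q$ conditioned to sum to her input. For any two input vectors with the same sum in $\mathbf Z_q$, the multisets of all $nk$ shares are within total variation distance $\theta$.*

**Parameters.** Write $t=n\tau/\sigma$. For $\epsilon\le1$ and $\delta\le1/4$, we have $\log1.8\le\tau\le2\sigma$. Dividing $\epsilon$ and $\delta$ by $a\ge1$ increases each of $\tau$ and $\sigma$ by a factor between $1$ and $1+2\log a$. By concavity of $\log(1+x)$, it follows that

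$$
d(n,\epsilon/a,\delta/a)\le(1+2\log a)^{3/2}\,d(n,\epsilon,\delta). \tag{1}
$$

## 3 Problem Construction

### 3.1 Threat Model

**Splitters.** Fix public integers $0\le L<U$ and $w\ge0$. A *splitter* is a randomized map from a trade $\Delta\in\{L,\dots,U\}$ to a finite multiset of nonzero integers, called *pieces*. The pieces always sum to $\Delta$, and the negative pieces always sum to at least $-w$. The *cost* of a splitter is the maximum over $\Delta$ of its expected number of pieces. Each of the $n$ traders applies the splitter independently, and all pieces are executed in uniformly random order. All random choices are secret.

**Adversary.** The adversary sees the marginal price after every piece, but not who owns the piece. By §2.1, this is equivalent to seeing the multiset of all pieces. A splitter is private if this view satisfies Definition 1, and $m^\star$ is the infimum of the costs of private splitters.

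This adversary sees the whole permuted price sequence of [CAE21, §3.2]. The privacy claim for permutation in that paper concerns the extreme prices and uses a different notion of neighbors. Our results are about protecting the full path.

At $\epsilon=0$, the restriction to neighbors is immaterial. Any two trade vectors with the same total are joined by at most $n-1$ neighboring steps, and replacing $\delta$ by $\delta/n$ changes the first row of the table by only a constant factor. That row is therefore also the cost of revealing no more than a batch, up to total variation $\delta$.

**Real trade sizes.** Some discreteness is necessary. The next claim applies in particular to Dirichlet splitting without added noise.

**Claim 1.** *If trades range over a real interval $[L,U]$, no rule that cuts each trade into finitely many pieces summing to it is $(\epsilon,\delta)$-private with $\delta<1$.*

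*Proof.* On input $(L,U,L,\dots,L)$, the pieces have finitely many subset sums. By Fubini's theorem, some $x\in(L,U)$ is a subset sum with probability zero. On the neighbor $(x,L+U-x,L,\dots,L)$, it is a subset sum with probability one. ∎

### 3.2 Simple Splitting

We first adapt split-and-mix to integer amounts $\rho\ge a$, where $1\le a\le U$ is public. Let

$$
k=\lceil C_0(1+\log(U/\theta)/\log n)\rceil,\qquad q=\max\{1,\lfloor a/k\rfloor\}.
$$

The rule $\mathsf{Share}_{a,\theta}$ draws $k$ uniform shares from $\{0,\dots,q-1\}$, conditioned to sum to $\rho$ modulo $q$. These total at most $a$. It outputs the nonzero shares, and cuts the rest of $\rho$ into pieces of size $q$. Since $q\ge a/(2k)$, there are at most $k+2k\rho/a$ pieces.

The pooled shares and the total determine the number of pieces of size $q$. By Theorem 2, any two input vectors with the same total thus give pooled outputs within total variation $\theta$.

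Applied to a whole trade, this rule has cost of order $K(1+(\sigma+\log U)/\log n)$. It gains nothing from $\epsilon>0$, and it multiplies $\log U$ by $K$. We will apply it only to a remainder.

### 3.3 Rounded Random Execution

Most of each trade will be executed in pieces of one size $b$. Using exactly $\lfloor\Delta/b\rfloor$ such pieces would reveal the sum of the remainders, so we round at random. The range of the rounding must be small, because even the smallest trade has to accommodate it.

**Claim 2** (Rounding is differentially private)**.** *Let $n\ge2$, $0\le\epsilon\le1$, and $0<\delta\le1/4$. There are a positive integer $D=O(d)$ and a randomized map $\mathsf{Round}:\mathbf R\to\mathbf Z$ such that $|\mathsf{Round}(y)-y|\le D$ always, and the sum $\sum_{i=1}^n\mathsf{Round}(y_i)$ of independent roundings is $(\epsilon,\delta)$-private on $\mathbf R^n$.*

The proof is in Appendix A. When $t$ is large, we make the first moments of the rounding error independent of $y$, and the other traders' noise hides the higher moments. Otherwise we use a truncated discrete Gaussian.

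Take $\mathsf{Round}$ and $D$ for the parameters $(\epsilon/2,\delta/2)$. If $V<4D$, use unit pieces. Otherwise let $b$ be the largest power of two with $4Db\le V$. *Rounded Random Execution* (RRE) splits a trade $\Delta$ as follows.

1. If $w>0$, output the piece $-w$. Put $x=\Delta+w$.
2. Output $N=\mathsf{Round}(x/b-3D)$ pieces of size $b$.
3. Split the remainder $\rho=x-Nb$ using $\mathsf{Share}_{2Db,\,\delta/8}$.

These steps are well defined, since $N\ge V/b-4D\ge0$ and $2Db\le\rho\le4Db$.

### 3.4 Differential Privacy

**Claim 3** (RRE is differentially private)**.** *Under the hypotheses of Theorem 1, RRE is $(\epsilon,\delta)$-private and always outputs $O(Kd+(\sigma+\log U)/\log n)$ pieces per trade. A variant that replaces step 3 by repeated rounding is $(\epsilon,\delta)$-private and always outputs $O(Kd+d\log^2U)$ pieces per trade.*

We prove this in Appendix B. Unit pieces reveal only the total and cost $U$. The best of these three splitters gives the upper bound in Theorem 1.

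## 4 Worst-Case Bounds

Assume the hypotheses of Theorem 1, and fix a private splitter of finite cost $m$. Put $\eta=\epsilon+\sqrt\delta$, so that $0<\eta\le3/2$.

### 4.1 Counting Blocks

Fix an integer block size $b\ge1$. For $y\in\{0,\dots,U-L\}$, let $N_y=\sum_p\lfloor p/b\rfloor$, where $p$ runs over the positive pieces of the trade $L+y$. The volume cap gives $0\le N_y\le(V+y)/b$. Each piece loses less than one block to the floor, so $\mathbf E N_y\ge y/b-m$. For $s\ge0$, define

$$
\lambda_y(s)=\log\mathbf E\,e^{sN_y},\qquad \nu_y(s)=\frac{sy}b-\lambda_y(s).
$$

The function $\nu_y$ measures the volume that the blocks miss. It is continuous and concave, with $\nu_y(0)=0$. The bounds on $N_y$ and Jensen's inequality give

$$
-\frac{sV}b\le\nu_y(s)\le\frac{sy}b,\qquad \nu_y(s)\le sm. \tag{2}
$$

Put $\Gamma=2V/b+(n-2)\lfloor V/b\rfloor$.

**Claim 4** (Exchange)**.** *If $y_1+y_2=y_1'+y_2'$ and $\nu_{y_1}(s)+\nu_{y_2}(s)+s\Gamma\le\sigma/2$, then*

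$$
\nu_{y_1'}(s)+\nu_{y_2'}(s)\ge\nu_{y_1}(s)+\nu_{y_2}(s)-\eta .
$$

*Proof.* Compare the neighbors $(L+y_1,L+y_2,L,\dots,L)$ and $(L+y_1',L+y_2',L,\dots,L)$. The total block count $T$ is a function of the view. On both inputs it is at most $T_0=\Gamma+(y_1+y_2)/b$. Thus $Z=e^{s(T-T_0)}$ lies in $[0,1]$, and on the first input

$$
\log\mathbf EZ=-\nu_{y_1}(s)-\nu_{y_2}(s)-s\Gamma+(n-2)\lambda_0(s)\ge-\sigma/2 .
$$

On the second input, privacy gives $\mathbf E'Z\le e^\epsilon\mathbf EZ+\delta\le(e^\epsilon+\sqrt\delta)\mathbf EZ\le e^\eta\mathbf EZ$. Take logarithms and cancel the common terms. ∎

### 4.2 From Small Trades to Large Trades

The main step shows that blocks much larger than $V/d$ miss a constant fraction of a trade of size comparable to $V$. It is proved in Appendix C.

**Claim 5** (Small trades)**.** *Let $h\in\{1,\dots,V\}$, and put $r=\lceil2V/h\rceil$, $Y=rh$, $b=2h$, and $s_0=\sigma/(2nr)$. Then $2V\le Y\le3V\le U-L$ and $s_0\Gamma\le\sigma/8$. If*

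$$
8r\log\Big(1+\frac{16nr}\sigma\Big)<\log\coth\eta, \tag{3}
$$

*then $\nu_Y(s_0)\ge rs_0/8$.*

To reach the largest trades, we repeatedly exchange $(y,y)$ for $(2y,0)$, lowering $s$ as needed to keep Claim 4 applicable. The hypothesis $\delta\le1/K$ ensures that all these steps together lose only a constant factor. The details are in Appendix D.

**Claim 6** (Doubling)**.** *Fix any block size $b$. Suppose $V\le Y\le U-L$, $s_0>0$, $s_0\Gamma\le\sigma/4$, and $2\eta\le\beta_0\le\min\{\nu_Y(s_0),\sigma/8\}$. Then*

$$
m\ge e^{-21}\,\frac UY\cdot\frac{\beta_0}{s_0}.
$$

The last ingredient is a counting argument, in the spirit of the field-size bound of [GMPV20].

**Claim 7** (Precision)**.** *We have $m=\Omega(\log U/\log n)$.*

*Proof.* Let $k=\lceil8m\rceil$, which is at most $9m$ because $m\ge1$. Let $E_x$ be the event that there are at most $nk$ pieces, and that some collection of at most $k$ of them sums to $x$. On input $(x,L+U-x,L,\dots,L)$, Markov's inequality gives $E_x$ probability at least $3/4$. On input $(L,U,L,\dots,L)$, it therefore has probability at least $1/(2e)$, for every $x\in\{L,\dots,U\}$. Any outcome lies in at most $\sum_{j\le k}\binom{nk}j\le(en)^k$ of these events. Hence $3U/4\le U-L\le2e(en)^k$. ∎

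### 4.3 Proof of the Lower Bound

By Claim 7, it remains to show that $m=\Omega(\min\{U,Kd\})$.

**The bound $m=\Omega(K)$.** If $\sigma<24$, then $K\le e^{24}$ and the bound follows from $m\ge1$. Otherwise take $b=3V$ and $Y=V$. Then $N_Y=0$, $\nu_Y(s)=s/3$, and $\Gamma=2/3$. Apply Claim 6 with $s_0=3\sigma/8$ and $\beta_0=\sigma/8\ge2\eta$.

**The factor $d$.** We have $\coth\eta\ge\max\{\coth(3/2),1/\eta\}$ and $\eta\le2\sqrt{\epsilon+\delta}$. Hence $\log\coth\eta\ge c_1\tau$ for an absolute constant $c_1\in(0,1]$. Put

$$
\Lambda=\log(1+\sqrt t),\qquad r_0=\Big\lfloor\frac{c_1\tau}{17\Lambda}\Big\rfloor .
$$

If $r_0\le1$, then $d=O(1)$ and we are done. Otherwise $r_0=\Omega(d)$. Take $h=\lceil2V/r_0\rceil\le V$ in Claim 5, so that $2\le r\le r_0$ and $r\ge\min\{2V,r_0/2\}$. Since $\Lambda\ge\sqrt t/(1+\sqrt t)$,

$$
1+\frac{16nr}\sigma\le1+\frac t\Lambda\le(1+\sqrt t)^2 .
$$

The left side of (3) is thus at most $16r\Lambda<c_1\tau$, and (3) holds.

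Put $\beta_0=rs_0/8=\sigma/(16n)$. By (3), we have $1+32n/\sigma\le\coth\eta\le1+1/\eta$, so $\beta_0\ge2\eta$. Claims 5 and 6 now give

$$
m\ge e^{-21}\,\frac{Kr}{24}=\Omega(\min\{U,Kd\}).
$$

This completes the proof of Theorem 1. ∎

**Other mechanisms.** The proof uses only the multiset of pieces, so no other ordering rule can do better. The bound $\Omega(\min\{U,Kd\})$ also survives bounded, unbiased noise in the amount filled. It needs only that the positive pieces of a trade $\Delta$ total at most $\Delta+w$ always, and at least $\Delta$ in expectation. In that setting, the inequality $m\ge1$ is replaced by $m\ge U/(U+w)\ge4/5$. The unbounded Laplace noise of URE is not covered.

## 5 Conclusion

For independent, exact splitting with a cap on wash volume, the price of privacy is governed by the product of two quantities. One is the ratio $U/(L+w)$. The other is the factor $d$, which depends only on the number of traders and the privacy parameters. Our bounds differ by the additive term $G$, and we leave open whether it can be removed when $K$ is small, $\epsilon$ is much larger than $\delta$, and $\delta$ is smaller than every fixed inverse power of $U$. Splitters that see the other orders lie outside our model, as do caps on wash volume that hold only on average.

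## A Proof of Claim 2

Let $y,y'\in\mathbf R^n$ be neighbors that agree outside the first two coordinates. Let $P,P'$ be the laws of their rounded sums, and put $\xi=e^{-\tau}/4$. Since $\xi\le(\epsilon+\delta)/4$, it suffices to show that every event $E$ satisfies

$$
P'(E)\le(1+\xi)P(E)+\delta/2. \tag{4}
$$

### A.1 The case $t\ge320^8$

Put $k=\lceil48\tau/\log t\rceil=O(d)$, $M=nk$, and $\alpha=t^{-1/4}$. Since $n\ge t/2$, we have $\alpha n\ge12$ and $\alpha^2n\ge1$. Also $\alpha\le1/8$.

For a real number $y$, let $A_y=\lfloor y+W_1+\dots+W_k\rfloor$, where the $W_j$ are independent and uniform on $[0,1]$. Define $\mathsf{Round}(y)$ as $A_y$ plus an independent $\mathsf{Bin}(k,1/2)$ variable. We may take $D=2k$.

**Matching moments.** The moments of $A_y-y$ up to order $k$ do not depend on $y$. This is a classical property of dithering [GS93], and we recall the reason. Let $\phi$ be the density of a sum of $k+1$ independent uniforms. Then $\mathbf{Prob}[A_y=j]=\phi(j+1-y)$, so

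$$
\mathbf E(A_y+1-y)^l=\sum_{j\in\mathbf Z}(j-y)^l\phi(j-y).
$$

This is a continuous periodic function of $y$. For $l\le k$ its nonconstant Fourier coefficients vanish, because $\hat\phi$ has a zero of order $k+1$ at every nonzero integer.

The sums $A_{y_1}+A_{y_2}$ and $A_{y_1'}+A_{y_2'}$ therefore have the same first $k$ moments. After a common integer shift, both take values in $\{0,\dots,2k+1\}$. Their probability generating functions satisfy $H-H'=(1-z)^kQ$ with $\deg Q\le k+1$. Expanding $(1-z)^{-k}$ bounds the sum of the absolute coefficients of $Q$:

$$
\|Q\|_1\le2\sum_{j=0}^{k+1}\binom{j+k-1}j=2\binom{2k+1}k\le2\cdot4^k .
$$

Adding $A_{y_3},\dots,A_{y_n}$ is post-processing. We may thus take $P$ and $P'$ to have generating functions $H(z)B(z)$ and $H'(z)B(z)$, where $B(z)=2^{-M}(1+z)^M$. Write $B_M(a)=2^{-M}\binom Ma$.

**Differences of the binomial.** Put $M'=M+k$, and let $a$ be an integer with $|M'-2a|\le2\alpha M'$. Let $\chi\in\{\pm1\}^{M'}$ have exactly $a$ negative entries, and let $e_k$ be the $k$th elementary symmetric polynomial. Averaging $(-1)^{|S\cap S'|}$ over sets with $|S|=a$ and $|S'|=k$ in two ways gives

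$$
[z^a]\,(1-z)^kB(z)=2^kB_{M'}(a)\,\frac{e_k(\chi)}{\binom{M'}k}.
$$

For complex $z$, we have $|1+\chi_iz|\le\exp(\chi_i\operatorname{Re}z+|z|^2/2)$. Cauchy's estimate for $\prod_i(1+\chi_iz)$ on the circle $|z|=k/(2\alpha M')$ gives $|e_k(\chi)|\le(2\alpha M'/k)^ke^{3k/2}$. Since $\binom{M'}k\ge(M'/k)^k$, we obtain

$$
\big|[z^a]\,(1-z)^kB(z)\big|\le(20\alpha)^kB_{M'}(a). \tag{5}
$$

**Comparing the laws.** Call an integer $a$ *central* if $|2a-M|\le\alpha M$. For central $a$, the window $a-2k-1,\dots,a$ lies in $[3M/8,5M/8]$. Consecutive values of $B_M$ there differ by a factor of at most $2$. Since $P(a)$ is an average of $B_M$ over the window, every value in the window is at most $2^{2k+1}P(a)$.

For $0\le j\le k+1$, inequality (5) applies at $a-j$, and $B_{M'}(a-j)$ is also an average of values in the window. Hence

$$
|P(a)-P'(a)|\le\|Q\|_1(20\alpha)^k2^{2k+1}P(a)\le4(320\alpha)^kP(a).
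$$

Now $4(320\alpha)^k\le4t^{-k/8}\le4e^{-6\tau}\le\xi$, where the last step uses $e^{5\tau}\ge1.8^5>16$.

A noncentral outcome requires $|2\,\mathsf{Bin}(M,1/2)-M|>\alpha M-6k\ge\alpha M/2$. We have $\alpha^2M/8\ge6\sigma\sqrt t/\log t\ge6\sigma$. By Hoeffding's inequality, the probability of a noncentral outcome is at most $2\delta^6\le\delta/2$. This proves (4).

### A.2 The case $t<320^8$

Sums of discrete Gaussians are known to depend very little on the individual cosets [Pei10]; see also [KLS21], and [Rou26] for rounded continuous Gaussians. Here we must truncate, and a single trader may be near the cutoff with probability much larger than $\delta$. A switching argument handles this.

Let $A$ be a large absolute constant, and put

$$
v=A\tau,\qquad D=8\big\lceil A\sqrt{\tau(\tau+\sigma/n)}\,\big\rceil,\qquad \zeta=e^{-2A\tau}.
$$

Then $D^2/v\ge64A(\tau+\sigma/n)$. Since $t$ is bounded, $D=O(1+\tau/\sqrt t)=O(d)$. Let $\mathsf{Round}(y)=y+X$, where $X$ takes each value $x\in(\mathbf Z-y)\cap[-D,D]$ with probability proportional to $e^{-x^2/(2v)}$. Write $X_1,\dots,X_n$ for the rounding errors, and use $P,P'$ also for their joint laws.

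For $u\ge1$, $R\ge0$, and $x$ ranging over any coset of $\mathbf Z$,

$$
\Big|\frac1{\sqrt{2\pi u}}\sum_xe^{-x^2/(2u)}-1\Big|\le3e^{-2\pi^2u},\qquad \frac1{\sqrt{2\pi u}}\sum_{|x|>R}e^{-x^2/(2u)}\le2e^{-R^2/(4u)}. \tag{6}
$$

The first bound is Poisson summation. The second follows from the first with $2u$ in place of $u$.

**The bulk.** The sum $X_1+X_2$ lies in the same coset on both inputs. Its unnormalized mass at $x$ is

$$
e^{-x^2/(4v)}\sum_ae^{-(a-x/2)^2/v},
$$

where $a$ runs over the possible values of $X_1$. If $|x|\le D$, these include every point of its coset with $|a-x/2|\le D/2$. By (6), the sum is $\sqrt{\pi v}\,(1+O(\zeta))$, and each normalizing constant is $\sqrt{2\pi v}\,(1+O(\zeta))$. Therefore

$$
P'(E,\ |X_1+X_2|\le D)\le(1+O(\zeta))P(E). \tag{7}
$$

**The boundary.** Call an outcome *good* if at least $n/2$ indices have $|X_i|\le D/8$. By (6), each index fails this condition with probability at most $3e^{-A(\tau+\sigma/n)/4}$. For large $A$, a union bound over sets of indices shows that the outcome is not good with probability at most

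$$
(12e^{-A\tau/4})^{n/2}\,\delta^{A/8}\le\delta/4 .
$$

Fix $i\ne1$. On outcomes with $X_1>D/2$ and $|X_i|\le D/8$, replace $(X_1,X_i)$ by $(X_1-D/8,\,X_i+D/8)$. This map is injective, stays in the support, and preserves the rounded sum. It lowers $X_1^2+X_i^2$ by at least $D^2/16$, so it multiplies probabilities by at least $e^{D^2/(32v)}\ge1/\zeta$. Hence

$$
P'(E,\ X_1>D/2,\ \text{good})\le\frac2n\sum_{i\ne1}P'(E,\ X_1>D/2,\ |X_i|\le D/8)\le2\zeta P'(E).
$$

The same bound holds for $X_1<-D/2$ and for both signs of $X_2$. Together with (7), this gives

$$
(1-8\zeta)P'(E)\le(1+O(\zeta))P(E)+\delta/4 .
$$

Since $\tau>1/2$, a sufficiently large absolute constant $A$ yields (4). ∎

## B Proof of Claim 3

By (1), $D=O(d)$. If $V<4D$, unit pieces cost $U<4DK$ and both assertions hold. Otherwise $b>V/(8D)$ and $x\le2U$, so step 2 outputs at most $16DK$ pieces.

**RRE.** Step 3 outputs at most $5k$ pieces, with $k=O(1+(\sigma+\log U)/\log n)$ as in §3.2. This gives the stated count.

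For privacy, fix the total $S$ of the trades. Let $N_i$ be trader $i$'s count in step 2, and let $T=\sum_iN_i$. The inputs to $\mathsf{Round}$ are a common affine function of the trades, so $T$ is $(\epsilon/2,\delta/2)$-private.

Conditional on all the $N_i$, the remainders are fixed and sum to $S+nw-Tb$. The pooled output of step 3 is then within total variation $\delta/8$ of a law that depends only on this sum. Thus the view is within $\delta/8$ of a randomized function of $T$ that is the same for both neighbors. It is therefore private with parameters $\epsilon/2$ and $\delta/2+(1+e^{\epsilon/2})\delta/8\le\delta$.

**Repeated rounding.** Let $\ell=\lceil\log_2U\rceil$, and take $\mathsf{Round}'$ from Claim 2 for the parameters $(\epsilon/(2\ell),\delta/(2\ell))$. Enlarge its error bound to a number $D'=2^aD$, with $a\ge0$ an integer. By (1), we can arrange that $D'=O(d\ell)$.

Put $\rho_0=\rho$. For each $j\ge1$ with $b_j=2^{-a-j}b\ge1$, use fresh randomness to compute

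$$
\rho_j=x-b_j\,\mathsf{Round}'(x/b_j-3D').
$$

Let $J\le\ell$ be the last such index, or $0$ if there is none. Then $2^{1-j}Db\le\rho_j\le2^{2-j}Db$, so the $\rho_j$ are nonincreasing. Both $\rho_{j-1}$ and $\rho_j$ are congruent to $x$ modulo $b_j$. We can therefore output $\rho_{j-1}-\rho_j$ as at most $8D'$ pieces of size $b_j$. Finally, output $\rho_J\le4D'$ as unit pieces. This uses $O(d\ell^2)$ pieces in all.

Given $S$, the multiset of pieces is determined by $T$ and the $J$ further rounded sums. These are independent, because every level rounds the original amount $x$. Composition gives $(\epsilon,\delta)$-privacy. ∎

## C Proof of Claim 5

We need a form of the inequality behind Newman's lower bound for rational approximation [New64]. The idea of averaging over the factors is his.

**Claim 8.** *Let $P(z)=\sum_jc_jz^j$ be a nonzero polynomial of degree at most $r$, and let $\bar P(z)=\sum_j|c_j|z^j$. For every $T>0$, there is $v\in[0,T]$ with*

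$$
|P(e^v)|\ge(1+1/T)^{-8r}\,\bar P(e^v).
$$

*Proof.* Write $P(z)=c\prod_i(z-z_i)$. For $z>0$, we have $\bar P(z)\le|c|\prod_i(z+|z_i|)$ and $|z-z_i|\ge|z-|z_i||$. Hence

$$
\log\frac{\bar P(e^v)}{|P(e^v)|}\le\sum_{z_i\ne0}\log\coth\frac{|v-\log|z_i||}2 .
$$

Since $\coth$ is decreasing on $(0,\infty)$, the average of each summand over $[0,T]$ is at most

$$
I(T)=\frac2T\int_0^{T/2}\log\coth(v/2)\,dv .
$$

The integral over $(0,\infty)$ is $\pi^2/4$, so $I(T)\le\pi^2/(2T)\le8\log(1+1/T)$ for $T\ge1$. For $T\le1$, the bound $\coth(v/2)\le3/v$ gives $I(T)\le\log(6e/T)\le8\log(1+1/T)$. Choose $v$ at which the sum is at most its average. ∎

We now prove Claim 5. By definition, $2V\le Y\le3V$, and $3V\le U-L$ because $K\ge4$. We also have $Y/b=r/2$ and $V/b\le r/4$. Thus $\Gamma\le nr/4$ and $s_0\Gamma\le\sigma/8$.

**A near-geometric progression.** Let $0\le s\le s_0$. For $y_1,y_2\le Y$, inequality (2) gives $\nu_{y_1}(s)+\nu_{y_2}(s)\le rs_0\le\sigma/4$. Claim 4 therefore applies in both directions to every exchange within $[0,Y]$. For $0\le j\le r$, put

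$$
v(s)=\frac{\lambda_Y(s)-\lambda_0(s)}r,\qquad \psi_j=\lambda_{jh}(s)-\lambda_0(s)-jv(s).
$$

Then $\psi_0=\psi_r=0$, and $|\psi_{j-i}+\psi_{j+i}-2\psi_j|\le\eta$ whenever the indices lie in $[0,r]$. Choose $j$ to maximize $|\psi_j|$, and take $i=\min\{j,r-j\}$. One of $\psi_{j\pm i}$ vanishes, so $2|\psi_j|\le|\psi_j|+\eta$. Hence $|\psi_j|\le\eta$ for all $j$.

**A linear dependence.** The $r+1$ polynomials $f_j(z)=\mathbf E\,z^{N_{jh}}$ have degree at most $(V+Y)/b\le3r/4<r$. There are therefore real numbers $c_0,\dots,c_r$, not all zero and independent of $s$, with $\sum_jc_jf_j=0$. Evaluating at $e^s$ and dividing by $f_0(e^s)$ gives

$$
\sum_jc_je^{jv(s)}e^{\psi_j}=0 .
$$

For $|\psi|\le\eta$, we have $|1-e^\psi/\cosh\eta|\le\tanh\eta$. The polynomial $P(z)=\sum_jc_jz^j$ thus satisfies

$$
|P(e^{v(s)})|\le\tanh\eta\cdot\bar P(e^{v(s)})\qquad\text{for all }0\le s\le s_0. \tag{8}
$$

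**The ratio is close to one.** Put $T=s_0/8=\sigma/(16nr)$, and suppose that $v(s_0)\ge T$. Since $v$ is continuous and $v(0)=0$, it takes every value in $[0,T]$. Claim 8 and (8) then give $\tanh\eta\ge(1+1/T)^{-8r}$, contradicting (3).

Hence $v(s_0)<s_0/8$. Since $\lambda_0(s_0)\le s_0V/b\le rs_0/4$,

$$
\nu_Y(s_0)=\frac{rs_0}2-\lambda_0(s_0)-rv(s_0)\ge\frac{rs_0}8 . \qquad ∎
$$

## D Proof of Claim 6

Let $J$ be the largest integer with $2^JY\le U-L$. Then $2^J\ge3U/(8Y)$. Since $Y\ge V$ and $\delta\le1/K$, we also have $J\le\log_2K\le3\sigma/2$. Define

$$
\beta_{j+1}=\min\{2\beta_j-\eta,\ \sigma/8\}.
$$

By induction, $\beta_j\ge\min\{(3/2)^j\beta_0,\ \sigma/8\}\ge2\eta$. We construct $s_0\ge s_1\ge\dots\ge s_J>0$ with $\nu_{2^jY}(s_j)\ge\beta_j$.

Suppose $s_j$ is given, with $j<J$, and put $y=2^jY$. By continuity, there is $s\in(0,s_j]$ with $\nu_y(s)=\beta_j$. Then $2\nu_y(s)+s\Gamma\le\sigma/2$. Claim 4, applied to $(y,y)$ and $(2y,0)$, together with $\nu_0(s)\le0$, gives

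$$
\nu_{2y}(s)\ge2\beta_j-\eta .
$$

Put $s_{j+1}=s\,\beta_{j+1}/(2\beta_j-\eta)\le s$. Concavity gives $\nu_{2y}(s_{j+1})\ge\beta_{j+1}$, as required. Moreover,

$$
\frac{\beta_{j+1}}{s_{j+1}}\ge2\Big(1-\frac\eta{2\beta_j}\Big)\frac{\beta_j}{s_j}\ge2e^{-\eta/\beta_j}\,\frac{\beta_j}{s_j}.
$$

The accumulated loss in the exponent is

$$
\sum_{j<J}\frac\eta{\beta_j}\le\frac12\sum_{j\ge0}\Big(\frac23\Big)^j+\frac{8\eta J}\sigma\le\frac32+18 .
$$

Finally, (2) gives

$$
m\ge\frac{\beta_J}{s_J}\ge e^{-19.5}\,2^J\,\frac{\beta_0}{s_0}\ge e^{-21}\,\frac UY\cdot\frac{\beta_0}{s_0}. \qquad ∎
$$
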